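# Optimal Learning-Rate Schedules without Fourth Moments: Sharp Rates, Warmup, and a Second Power Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) derive optimal learning-rate schedules for power-law regression by minimizing a continuous-time functional scaling law, which requires $L^4$–$L^2$ hypercontractive features. We treat discrete one-pass SGD directly and require only $2p$ feature moments, for any $p\in(1,2]$. For every source exponent $s>0$ and capacity exponent $\beta>1$, we determine the optimal last-iterate risk up to constants, with a lower bound over all admissible schedules. The known rates are the case $p=2$, and we identify exactly when they survive with fewer moments. For Student-type features we also find the leading constant and the limiting optimal schedule in three regimes. Between power decay with exponent $2\beta-1$ and warmup–stable–decay lies a new phase, in which every asymptotically optimal schedule converges to a power decay with exponent $(2\beta-1)/(\beta+1)$. On sufficiently easy tasks, omitting warmup can cost a power of the sample size.

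## 1 Introduction

A learning-rate schedule (LRS) divides a budget of $N$ samples between learning the signal and averaging out noise. Li et al. (2026) found the best division under the functional scaling law (FSL) of Li et al. (2025). Their main theorem has two phases. If $s>1-1/\beta$, the optimal LRS is proportional to $(1-k/N)^{2\beta-1}$ and the loss has order $N^{-s\beta/(s\beta+1)}$. If $s<1-1/\beta$, the optimal LRS has a warmup–stable–decay (WSD) form and the loss has order $N^{-s}$.

That theorem has two restrictions. First, it optimizes a surrogate that matches the risk only up to constants, so it does not determine the optimal shape for SGD itself. Second, the surrogate rests on a fourth-moment condition. With fewer moments the gradient noise can have infinite variance. A rare large feature vector, which we call a *shock*, then multiplies whatever error is present when it arrives. The FSL has no term for this effect.

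We address both restrictions. Our contributions are as follows.

**Optimal rates with any number of moments above two.** Theorem 3.1 gives matching upper and lower bounds for discrete SGD, for all $s>0$, $\beta>1$ and $p\in(1,2]$. Corollary 3.2 gives a necessary and sufficient condition for the rates of Li et al. (2026) to persist.

**Optimal shapes for SGD itself.** For Student-type features, Theorem 4.1 gives the exact asymptotic risk and the limit of every asymptotically optimal LRS in two power-decay phases. The decay exponent jumps from $2\beta-1$ to $(2\beta-1)/(\beta+1)$ as the task becomes harder, so capacity alone no longer determines it. Theorem 4.2 recovers WSD on the hardest tasks, with a longer decay phase.

**Necessity of warmup.** The FSL optimum is non-increasing. Proposition 3.3 shows that with heavy tails, every non-increasing LRS can be polynomially suboptimal.

## 2 Preliminaries

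**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend on the fixed problem parameters, but not on $N$ or the schedule. The symbol $\sim$ means that the ratio tends to one. For a random vector, $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. The horizon $N$ is always large. We write
$$\mu=2-\frac2p,\qquad \nu=s+\frac1\beta,\qquad h=1-\frac1{2\beta},\qquad \omega(t)=(1+t)^{-h}.$$
The forgetting kernel of the FSL is $\omega^2$.

### 2.1 Feature-Space Linear Regression

The feature vector $\phi(x)\in\ell^2$ has second-moment operator $H=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$, with $\lambda_1\ge\lambda_2\ge\cdots$. Labels are $y=f^*(x)+\epsilon$, where $f^*=\sum_j\theta_j^*\phi_j$ in $L^2$. The noise satisfies $\mathbb E[\epsilon\mid x]=0$ and $\mathbb E[\epsilon^2\mid x]\le\sigma^2$ for a fixed $\sigma>0$. On i.i.d. samples, SGD runs
$$\theta_{k+1}=\theta_k-\eta_k\big(\langle\theta_k,\phi(x_k)\rangle-y_k\big)\phi(x_k),\qquad\theta_0=0. \tag{1}$$
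An LRS is a deterministic vector $\eta\in[0,\bar\eta]^N$, where $0<\bar\eta\le\min\{1,1/(2\lambda_1)\}$ is a fixed cap. Its intrinsic times are $t_k=\sum_{i<k}\eta_i$, and $T=t_N$.

**Assumption 2.1 (Power laws).** $\lambda_j\asymp j^{-\beta}$ and $\lambda_j|\theta_j^*|^2\asymp j^{-1-s\beta}$, where $\beta>1$ and $s>0$.

This is assumed throughout. The excess risk of $\theta_k$ is $\|e_k\|^2$, where $e_k=(\sqrt{\lambda_j}(\theta_{k,j}-\theta_j^*))_j$. Its mean can be infinite without fourth moments, so we measure performance by
$$R_q(\eta)=\|e_N\|_q^2,\qquad 1<q\le2. \tag{2}$$
In particular, $R_2$ is the usual expected excess risk.

### 2.2 Moment Conditions

Let $\xi_j=\phi_j(x)/\sqrt{\lambda_j}$. For $v\in\ell^2$, the series $\langle v,\xi\rangle$ converges in $L^2$.

**Assumption 2.2 (Mixed moments of order $p$).** For some $p\in(1,2]$ and $\kappa\ge4$, every $v\in\ell^2$ and every Hilbert–Schmidt function $A$ of $H$ satisfy
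$$\big\|\langle v,\xi\rangle A\xi\big\|_p\le\kappa\|v\|\,\|A\|_{\rm HS}.$$

By Hölder's and Minkowski's inequalities, either of the following suffices.

- $\|\langle v,\xi\rangle\|_{2p}\lesssim\|v\|$ for all $v$. For $p=2$ this follows from the hypercontractivity assumption of Li et al. (2026).
- $\sup_j\|\xi_j\|_m<\infty$, where $1/m=1/p-1/2$. This allows kernels whose eigenfunctions span $L^2$ of a non-atomic measure. For such kernels the first condition always fails, as indicators of small sets show.

**Definition 2.3 (Scale mixtures).** The data form a *scale mixture* if $\xi=\rho g$, where $g$ has i.i.d. standard normal coordinates, $\rho\ge0$ has $\mathbb E\rho^2=1$, $\epsilon\sim\mathcal N(0,\sigma^2)$, and $\rho,g,\epsilon$ are independent. The mixture has *tail index* $p\in(1,2)$ if $\mathbb P(\rho^2>t)\sim c_\rho t^{-p}$ for some $c_\rho>0$.

Multivariate Student features with $2p$ degrees of freedom have tail index $p$. A mixture with tail index $p$ satisfies Assumption 2.2 with every order $p'\in(1,p)$.

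## 3 Optimal Rates

Let $J(T)=\int_0^T(1+t)^{-s/2}dt$ and $T_{\max}=N^{\min\{1,\beta\mu\}}$. Define
$$\Psi_N(T)=T^{-s}+\frac{T^{1/\beta}}{N}+\frac{T^{1/\beta}}{N^{\mu}}\left(\frac TN+\frac{J(T)^2}{T^2}\right),\qquad \Psi_N^*=\min_{1\le T\le T_{\max}}\Psi_N(T). \tag{3}$$
A positive probability density $\psi$ on $[0,T]$ *generates* the LRS whose time $t_k$ is the $k/N$-quantile of $\psi$. We use
$$\psi_0(t)=\frac13\left(\frac{(1+t)^{-s/2}}{J(T)}+\frac1T+\frac{\omega(T-t)}{\int_0^T\omega}\right). \tag{4}$$
Its three terms produce a warmup, a bound on the peak, and a final decay.

**Theorem 3.1 (Optimal rates).** *Let $1<q\le p\le2$.*

*(a) For a suitable $T$, the LRS generated by $\psi_0$ has $R_p\lesssim\Psi_N^*$ for every distribution satisfying Assumption 2.2.*

*(b) For each large $N$, there is a distribution satisfying Assumption 2.2 on which every LRS has $R_q\gtrsim\Psi_N^*$. Consequently,*
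$$\inf_\eta\ \sup_{\mathcal D}\ R_q(\eta)\asymp\Psi_N^*,$$
*where the supremum is over distributions satisfying Assumption 2.2.*

*(c) For every fixed scale mixture with tail index $p>q$, we have $\Psi_N^*\lesssim\min_\eta R_q(\eta)\le N^{o(1)}\Psi_N^*$.*

*Moreover, $\Psi_N^*\asymp N^{-\alpha}$, where*
$$\begin{gathered}\alpha=\min\{s\tau,\ \mu+(2-1/\beta)\tau'\},\\ \tau=\min\Big\{\frac1\nu,\frac{1+\mu}{1+\nu},1,\beta\mu\Big\},\qquad \tau'=\min\Big\{\frac{1-\mu}2,\frac13,\beta\mu\Big\}.\end{gathered} \tag{5}$$
*The only exception is $s=2$ with $\tau=\beta\mu$, where $\Psi_N^*$ has an extra factor of at most $\log^2N$.*

For $p=q=2$, formula (5) gives $\alpha=\min\{s,s\beta/(s\beta+1)\}$, the exponent of Li et al. (2026).

**Corollary 3.2 (How many moments are needed).** *For $p<2$, we have $\alpha=\min\{s,s\beta/(s\beta+1)\}$ if and only if*
$$\nu\le\mu\qquad\text{or}\qquad\frac1\mu\le\nu\le\frac2{1-\mu}.$$
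*Otherwise $\alpha$ is strictly smaller.*

The first two terms of (3) are those of the FSL. Heavy tails add three effects.

- **Shocks amplify the noise floor.** The excess risk during most of training is at least of order $T/N$. Shocks transfer a fraction $T^{1/\beta}/N^\mu$ of it to the last iterate.
- **Early shocks leave a trace.** The term involving $J$ comes from shocks that arrive while the signal is unlearned. It makes $\alpha$ saturate as $s$ grows.
- **Shocks cascade.** Beyond $T=N^{\beta\mu}$, shocks amplify one another. When $\beta\mu<1$, this is a stability limit on the learning rate that shrinks with the horizon.

**Proposition 3.3 (Warmup is necessary).** *For a scale mixture with tail index $p>q$, every non-increasing LRS has $R_q\gtrsim N^{-1+(2-p)/(2\beta)}$. This is polynomially worse than the optimum if $p\ge6/5$ and $\nu>\max\{1/\mu,\,2/(2-p)\}$.*

The proofs are in Appendix C.

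## 4 Optimal Shapes

In this section the data form a fixed scale mixture with tail index $p$, we fix $1<q<p$, and we assume
$$\lambda_j\sim c_\lambda j^{-\beta},\qquad\lambda_j|\theta_j^*|^2\sim c_\theta j^{-1-s\beta}. \tag{6}$$
Set
$$c_S=\frac{c_\theta\Gamma(s)}{\beta(2c_\lambda)^s},\qquad c_K=\frac{(2c_\lambda)^{1/\beta}\Gamma(2h)}{4\beta},\qquad c_p=c_\rho\Gamma(1-\tfrac p2)\,\mathbb E|g_1|^p,\qquad Q=\sum_j\lambda_jg_j^2.$$
We distinguish two regimes.

- **Easy regime:** $\tau=1/\nu$ and $(1-\mu)/2<\tau<\mu$. Put
$$\gamma=2\beta-1,\qquad B(x)=\sigma^2c_K(\gamma+1)^2x^{1/\beta},\qquad Z=1.$$
- **Shock regime:** $\tau=(1+\mu)/(1+\nu)$ and $\max\{\mu,1/3\}<\tau<\min\{1,\beta\mu\}$. Put
$$\gamma=\frac{2\beta-1}{\beta+1},\qquad B(x)=\frac{\sigma^2}2(\mathbb EQ^{p/2})^{2/p}c_K(\gamma+1)^3x^{1+1/\beta},$$
and let $Z>0$ be the stable variable with $\mathbb Ee^{-uZ}=\exp(-c_pu^{p/2})$.

If $\mu\ge\max\{1/3,1/\beta\}$, the shock regime is exactly $\mu<\nu<1/\mu$. Thus the FSL transition point $\nu=1$ opens into an interval.

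Let $V(x)=\big(\mathbb E(c_Sx^{-s}+B(x)Z)^{q/2}\big)^{2/q}$ for $x>0$. The function $V^{q/2}$ is strictly convex and coercive in $\log x$, so $V$ has a unique minimizer $x_*$.

**Theorem 4.1 (Two power decays).** *In both regimes,*
$$\min_\eta R_q(\eta)\sim V(x_*)N^{-s\tau}.$$
*Every sequence of schedules whose risk is asymptotic to this minimum satisfies*
$$\frac1N\sum_{k<N}\left|\frac{\eta_k}{\eta_{\rm peak}}-\Big(1-\frac kN\Big)^{\gamma}\right|\to0,\qquad\eta_{\rm peak}=(\gamma+1)x_*N^{\tau-1}. \tag{7}$$

For example, take $\beta=2$, $s=1/2$ and Student features with three degrees of freedom. The FSL predicts cubic decay and risk $N^{-1/2}$. The true optimum is asymptotically **linear** decay, with risk of order $N^{-5/12}$. The limit (7) does not detect a warmup of length $o(N)$, so it is consistent with Proposition 3.3.

**Theorem 4.2 (WSD on hard tasks).** *Suppose $\nu<\mu$, and fix $\varsigma>0$. If the cap $\bar\eta$ is small enough, then $\min_\eta R_q(\eta)\sim c_S(\bar\eta N)^{-s}$, and every minimizer satisfies*
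$$N^{-\frac{\mu-\nu}{2-1/\beta}-\varsigma}\lesssim\frac1N\sum_{k<N}\Big(1-\frac{\eta_k}{\bar\eta}\Big)\lesssim N^{-\frac{\mu-\nu}{2-1/\beta}+\varsigma}.$$

The middle quantity is the effective fraction of training spent away from the cap. Setting $\mu=1$ in the exponent gives the decay ratio of Li et al. (2026). The proofs are in Appendix D.

## 5 Conclusion

The two rates of the FSL are the endpoint $p=2$ of a family of optimal rates, which Theorem 3.1 determines for all parameters. Heavy tails also change the optimal decay exponent and can make warmup necessary.

Our description of shapes is less complete than that of rates. It concerns scale mixtures, and it omits the phase boundaries and the ranges limited by cascades or early shocks. Theorem 4.2 does not identify the profile within the short decay phase. All lower bounds concern deterministic schedules for the unclipped update (1).

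# Appendix

## A Related Work

**Optimal schedules for least squares.** The closest work is Li et al. (2026). The exponent $2\beta-1$, its derivation by Cauchy–Schwarz in intrinsic time, and the trial schedule in Appendix D.3 are theirs. Bordelon and Mori (2026) obtain the same two phases by optimal control. Colomban et al. (2026) compute exact constants for constant and linear-cooldown schedules with bounded discrete features. Wang et al. (2026) study joint learning-rate and batch-size schedules for Gaussian data. All of these models have finite fourth moments.

**Heavy tails in SGD.** Wang et al. (2021) prove $L^p$ rates under infinite-variance noise, using smoothness of the $p$-th power of a norm, as we do. Blanchet et al. (2024) and Glowacki et al. (2026) prove stable limit theorems. These works concern finite-dimensional problems with prescribed step sizes. Gürbüzbalaban et al. (2021) study the amplification of errors by multiplicative noise. Moment bounds on kernel eigenfunctions appear in Zhang et al. (2015).

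**Techniques.** Expanding SGD around its additive-noise linearization goes back to Aguech et al. (2000) and Bach and Moulines (2013). Our Volterra inequalities are $L^p$ counterparts of the second-moment equations in Paquette et al. (2024) and Li et al. (2025). The stable limit uses the principle of conditioning (Jakubowski, 1986), whose short proof we include.

## B Proof Sketch and Basic Estimates

The last iterate is the endpoint of a martingale. Bounding its square function by an $\ell^p$ sum gives the upper rate. Bounding it below by the largest shock gives the lower rate.

For shapes, the increments are nearly orthogonal, and an optimal LRS gives them equal size. Label noise at step $k$ has size $\eta_k\omega(T-t_k)$, which leads to $\gamma=2\beta-1$. A shock also multiplies the current error, which has order $\sqrt{\eta_k}$. Equalizing $\eta_k^{3/2}\omega(T-t_k)$ leads to $\gamma=(2\beta-1)/(\beta+1)$.

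We use the inequality of Burkholder (1988). For $1<q<\infty$, a Hilbert-valued martingale with increments $\Delta_k=Y_{k+1}-Y_k$ satisfies
$$\|Y_n\|_q\asymp\Big\|\Big(\|Y_0\|^2+\sum_{k<n}\|\Delta_k\|^2\Big)^{1/2}\Big\|_q, \tag{8}$$
with constants depending only on $q$.

Below, $\xi_k,\rho_k,\epsilon_k$ refer to sample $k$, and $\mathcal F_k$ is generated by the samples before step $k$. Put $\zeta_k(v)=\langle v,\xi_k\rangle\xi_k-v$. Then (1) reads
$$e_{k+1}=(\mathrm{Id}-\eta_kH)e_k+\eta_kH\big(\epsilon_k\xi_k-\zeta_k(e_k)\big).$$
Define
$$b_n=\prod_{l<n}(\mathrm{Id}-\eta_lH)e_0,\qquad A_{n,k}=\eta_kH\prod_{k<l<n}(\mathrm{Id}-\eta_lH),\qquad w_{n,k}=\|A_{n,k}\|_{\rm HS}.$$
We abbreviate $A_k=A_{N,k}$ and $w_k=w_{N,k}$.

For a set $I$ of steps, let $e_n^I$ be the conditional expectation of $e_n$ given the samples indexed by $I$. The updates are independent and affine, so
$$\begin{gathered}e^I=\hat e+\mathcal Te^I,\qquad\hat e_n=b_n+v_n,\\ v_n=\sum_{k\in I,\,k<n}A_{n,k}\epsilon_k\xi_k,\qquad(\mathcal Tu)_n=-\sum_{k\in I,\,k<n}A_{n,k}\zeta_k(u_k).\end{gathered} \tag{9}$$
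Jensen's inequality gives $\|e_N^I\|_q\le\|e_N\|_q$. Unless specified otherwise, $I$ contains all steps.

**Lemma B.1 (Spectral estimates).** *Uniformly over schedules,*
$$\|b_n\|^2\asymp(1+t_n)^{-s},\qquad\langle b_n,Hb_n\rangle\asymp(1+t_n)^{-s-1},$$
$$w_{n,k}\asymp\eta_k\omega(t_n-t_k),\qquad\|A_{n,k}\|_{\rm op}\lesssim\frac{\eta_k}{1+t_n-t_k},$$
$$\|v_n\|_2^2\le\sigma^2\sum_{k\in I,\,k<n}w_{n,k}^2\lesssim\max_{k\in I}\eta_k.$$
*Under (6), $\|b_n\|^2\sim c_St_n^{-s}$ as $t_n\to\infty$, and $w_{n,k}^2\sim c_K\eta_k^2(t_n-t_k)^{-2h}$ as $t_n-t_k\to\infty$, again uniformly.*

*Proof.* For steps of total length $t$ and $\lambda\le\lambda_1$,
$$e^{-\lambda(1+\bar\eta\lambda)t}\le\prod_l(1-\eta_l\lambda)\le e^{-\lambda t}.$$
Integral comparison gives $\sum_jj^{-1-a\beta}e^{-ctj^{-\beta}}\sim\Gamma(a)(ct)^{-a}/\beta$ for $a,c>0$. Apply this with $a=s$, $s+1$ and $2h$. For the exact asymptotics, any fixed number of modes contributes exponentially little, while $\bar\eta\lambda_j\to0$. The operator bound follows by maximizing $\lambda e^{-\lambda t}$. The bound on $v_n$ uses orthogonality of its summands and $\int_0^\infty\omega^2<\infty$. ∎

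**Lemma B.2 (Multiplicative noise).** *Let Assumption 2.2 hold, let $T\ge1$, and set $\Lambda=(\max_I\eta_k)^{p-1}\int_0^T\omega^p$. If $\Lambda$ is below a sufficiently small constant, then*
$$\|e_N^I-\hat e_N\|_p^p\lesssim\sum_{k\in I}w_k^p\|\hat e_k\|_2^p,\qquad\|e_N^I-\hat e_N-(\mathcal T\hat e)_N\|_p^p\lesssim\Lambda\sum_{k\in I}w_k^p\|\hat e_k\|_2^p.$$

*Proof.* By (8), $p\le2$ and Assumption 2.2, every adapted sequence $u$ satisfies
$$\|(\mathcal Tu)_n\|_p^p\lesssim\sum_{k\in I,\,k<n}w_{n,k}^p\|u_k\|_p^p. \tag{10}$$
Let $d_n=\|e_n^I-\hat e_n\|_p^p$ and $f_n=\|\hat e_n\|_2^p$. Then $d\le W(f+d)$ entrywise, where
$$W_{n,k}=C\eta_k^p\,\omega(t_n-t_k)^p\,\mathbf 1\{k\in I,\ k<n\}.$$
Since $\omega(a)\omega(b)\le2\omega(a+b)\max\{\omega(a),\omega(b)\}$, comparing sums with integrals gives $W^2\le C'\Lambda W$. If $C'\Lambda\le1/2$, then $d\le\sum_{l\ge1}W^lf\le2Wf$. This is the first claim. The second remainder is $\mathcal T(e^I-\hat e)$, whose $p$-th moment is at most $Wd\le2W^2f\lesssim\Lambda Wf$. ∎

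**Lemma B.3 (Generated schedules).** *Let $\psi\ge c\psi_0$ with $c>0$ fixed, let $T\ge1$, and let $T/N$ be small enough. The generated LRS respects the cap and satisfies*
$$\eta_k\lesssim\frac TN,\qquad w_k\lesssim\frac{T^{1/(2\beta)}}N,\qquad w_k\|b_k\|\lesssim\frac{T^{1/(2\beta)}}N\cdot\frac{J(T)}T. \tag{11}$$

*Proof.* Each step has $\psi$-mass $1/N$. The second and third terms of (4) give the first two bounds, because $\int_0^T\omega\asymp T^{1/(2\beta)}$. The first term gives $\eta_k\|b_k\|\lesssim J(T)/N$, which proves the third bound when $t_k\le T/2$. When $t_k>T/2$, use $\|b_k\|\lesssim J(T)/T$ and the second bound. ∎

## C Proofs for Section 3 (Optimal Rates)

From now on, write $\delta=T^{1/(2\beta)}N^{-\mu/2}$.

### C.1 Step 1: Evaluating $\Psi_N^*$

On $[1,T_{\max}]$ we have $\delta\le1$. For $s\ne2$, it follows that $\Psi_N\asymp D_1+D_2+P$, where
$$D_1=T^{-s},\qquad D_2=N^{-\mu}T^{1/\beta-2},\qquad P=\frac{T^{1/\beta}}N+\frac{T^{1+1/\beta}}{N^{1+\mu}}.$$
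The $D_i$ decrease and $P$ increases. Up to constants, $D_1+P$ is minimized at $N^\tau$ with value $N^{-s\tau}$. Likewise, $D_2+P$ is minimized at $N^{\tau'}$ with value $N^{-\mu-(2-1/\beta)\tau'}$. At the larger of these two points, every term is at most a constant times the larger value. This proves (5).

For $s\le2$ we have $D_2\le D_1$, so $\alpha=s\tau$. For $s=2$, the term $D_2=\delta^2D_1$ gains a factor $\log^2(1+T)$. At $T=N^\tau$ this is negligible unless $\tau=\beta\mu$.

### C.2 Step 2: The Upper Bound

Let $T_0$ attain $\Psi_N^*$, and take $T=\max\{1,cT_0\}$ with $c$ small. Then $\Psi_N(T)\asymp\Psi_N^*$. The condition $hp>1$ is equivalent to $\beta\mu>1$. Hence the LRS generated by $\psi_0$ has
$$\Lambda\lesssim\begin{cases}(T/N)^{p-1},&\beta\mu>1,\\(T/N)^{p-1}\log(1+T),&\beta\mu=1,\\\delta^p,&\beta\mu<1.\end{cases}$$
In the first and third cases, a small $c$ makes $\Lambda$ small. In the second, $(T_0/N)^{1+\mu}\le\Psi_N^*$ is polynomially small, so $\Lambda\to0$. Lemmas B.1–B.3 now give
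$$\|e_N\|_p\lesssim T^{-s/2}+\frac{T^{1/(2\beta)}}{\sqrt N}+\delta\left(\sqrt{\frac TN}+\frac{J(T)}T\right).$$
This proves Theorem 3.1(a).

### C.3 Step 3: A Lower Volterra Inequality

Consider a scale mixture with $\mathbb E\rho\ge c_0>0$ and $\mathbb E\rho^{2q}<\infty$. Put $m_n=\|e_n\|_q$. By (9), $e_n$ is the endpoint of a martingale that starts at $b_n$ and has increments
$$\Delta_k=A_{n,k}\big(\epsilon_k\xi_k-\zeta_k(e_k)\big).$$

The variable $|\langle v,g\rangle|\,\|Ag\|$ has second moment at least $\|v\|^2\|A\|_{\rm HS}^2$. Its fourth moment is at most a constant times the square of this quantity. The Paley–Zygmund inequality and the symmetry of $\epsilon_k$ therefore give an absolute $c>0$ such that
$$\mathbb P\Big(\|\Delta_k\|\ge(c\rho_k^2-1)\,w_{n,k}\|e_k\|\ \Big|\ \mathcal F_k,\rho_k\Big)\ge c. \tag{12}$$

**Lemma C.1.** *We have*
$$m_n^2\gtrsim\|b_n\|^2+\sum_{k<n}w_{n,k}^2. \tag{13}$$
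*Suppose also that $M$ exceeds a constant $M_0$ and that $\mathbb P(\rho^2\ge c_0M^{1/p})\ge1/M$. Then every set $G$ of at most $M$ steps before $n$ satisfies*
$$m_n\gtrsim M^{-\mu/2}\sum_{k\in G}w_{n,k}m_k. \tag{14}$$
*The constants depend on the law of $\rho$ only through $c_0$.*

*Proof.* Symmetry of $\epsilon_k$ gives $\mathbb E\|\Delta_k\|\ge\mathbb E\|\epsilon_kA_{n,k}\xi_k\|\gtrsim w_{n,k}$. Now (8) and Jensen's inequality give (13).

For (14), choose events $\Omega_k\subset\{\rho_k^2\ge c_0M^{1/p}\}$ of probability exactly $1/M$, each depending only on $\rho_k$ and an independent auxiliary coin. Fix $u>0$, and let $\Xi$ count the $k\in G$ for which $\Omega_k$ occurs and $\|\Delta_k\|^q>u$.

For $l>k$, the event counted at $k$ is independent of $\Omega_l$. Since $|G|\le M$, we get $\mathbb E\Xi^2\le3\mathbb E\Xi$, and hence $\mathbb P(\Xi>0)\ge\mathbb E\Xi/3$. Integrating over $u$ and using (8) and (12),
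$$m_n^q\gtrsim\mathbb E\max_{k\in G}\|\Delta_k\|^q\ge\frac13\sum_{k\in G}\mathbb E\big[\|\Delta_k\|^q\mathbf 1_{\Omega_k}\big]\gtrsim M^{q/p}\cdot\frac1M\sum_{k\in G}(w_{n,k}m_k)^q.$$
Jensen's inequality for the last average proves (14). ∎

### C.4 Step 4: The Lower Bound for Every Schedule

Assume that the tail condition of Lemma C.1 holds with $M=N$. If $T$ is bounded, then $m_N\gtrsim1$, so we may take $T$ large. Put $m(t)=m_k$ on $[t_k,t_{k+1})$ and $F(t)=\int_0^tm$.

**The noise floor.** Let $n(t)$ count the indices $i<N$ with $t_i\in[t-3,t]$. Then $\int_0^Tn\le3N$. Take $t\ge2$ in $[t_k,t_{k+1})$. Since all steps are at most $1$, the steps $i<k$ with $t_i\ge t-3$ have total length at least $1$. By (13) and Cauchy–Schwarz, $m(t)\gtrsim n(t)^{-1/2}$. Jensen's inequality gives
$$\int_Um\gtrsim|U|^{3/2}N^{-1/2}\qquad\text{for measurable }U\subset[2,T). \tag{15}$$
Also $m(t)\gtrsim(1+t)^{-s/2}$. Therefore $F(T)\gtrsim T^{3/2}N^{-1/2}+J(T)$.

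Since $w_{n,k}\gtrsim\eta_kT^{-h}$, inequality (14) gives
$$m_n\gtrsim\delta F(t_n)/T. \tag{16}$$
Moreover, $\sum_kw_k^2\ge(\sum_kw_k)^2/N\gtrsim T^{1/\beta}/N$. Combining these bounds with (13),
$$m_N^2\gtrsim\Psi_N(T). \tag{17}$$
This settles the case $T\le T_{\max}$.

**Cascades.** Suppose $T>T_{\max}$. Since $T\le N$, we have $T_{\max}=N^{\beta\mu}$ and $\delta^{2\beta}=T/T_{\max}>1$. Let $l=\lceil2\beta\rceil$. By (16), $m(t)\gtrsim\delta F(u)/T$ whenever $t\ge u+1$. Thus
$$F\big(u+T/(2l)\big)\gtrsim\delta F(u).$$
Iterate this $l$ times from $u=T/2$, where $F(T/2)\gtrsim J(T)$, and apply (16) once more:
$$m_N\gtrsim\delta^{l+1}\frac{J(T)}T\ge\frac{J(T_{\max})}{T_{\max}}\gtrsim T_{\max}^{-s/2}.$$
So $m_N^2$ dominates the first and last terms of $\Psi_N(T_{\max})$. The other two terms increase with $T$ and are covered by (17). Hence $m_N^2\gtrsim\Psi_N^*$ for every LRS.

**Proof of Theorem 3.1(b).** Let $\rho^2=N^{1/p}$ with probability $1/N$, and $\rho^2=(1-N^{1/p-1})/(1-1/N)$ otherwise. Then $\mathbb E\rho^2=1$, $\mathbb E\rho^{2p}\le2$, and we may take $c_0=1/2$. Assumption 2.2 holds with constant $2^{1/p}\sqrt3\le4$. The preceding lower bound applies. ∎

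**Proof of Theorem 3.1(c).** For small $c_0$, the tail condition holds for all large $M$, which gives the lower bound. For the upper bound, apply (a) with order $p'\in(q,p)$. Then let $p'\uparrow p$, using continuity of (5). ∎

### C.5 Proofs of Corollary 3.2 and Proposition 3.3

*Proof of Corollary 3.2.* The equality $\tau=\min\{1,1/\nu\}$ holds exactly when $\nu\le\mu$ or $\nu\ge1/\mu$. In the first case $s<2$, so $\alpha=s$. In the second, we also need
$$\mu+(2-1/\beta)\tau'\ge1-\frac1{\beta\nu}.$$
The left side is at most $1-(1-\mu)/(2\beta)$, with equality when $\mu\ge1/3$. So $\nu\le2/(1-\mu)$ is necessary. It is also sufficient, because $1/\mu\le2/(1-\mu)$ forces $\mu\ge1/3$. ∎

*Proof of Proposition 3.3.* We may assume $T$ is large. A non-increasing LRS has $t_k\ge kT/N$, so its first $M\asymp N/T$ steps cover $[0,1]$, and we may take $M>M_0$. Apply (14) to these steps and use (17):
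$$m_N^2\gtrsim N^{-\mu}T^{1/\beta-2/p}+T^{1/\beta}/N.$$
The first term decreases in $T$ and the second increases. They balance at $T=N^{1-p/2}$, which gives the stated bound. Under the conditions of the proposition,
$$\alpha=1-\frac1\beta\max\Big\{\frac1\nu,\frac{2-p}{2p}\Big\}>1-\frac{2-p}{2\beta}.\qquad∎$$

## D Proofs for Section 4 (Optimal Shapes)

### D.1 A Limit Theorem for the Final Loss

Work in the easy or shock regime, and put $T_*=N^\tau$ and $r_*=T_*^{-s/2}$. Call a sequence of pairs $(\eta,I)$ *regular* if the following hold:

- $T/T_*\to x\in(0,\infty)$;
- the bounds (11) hold for $k\in I$;
- only $o(N)$ indices $k\in I$ have $T-t_k\le\sqrt T$.

Define
$$B_N=\begin{cases}r_*^{-2}\sigma^2\sum_{k\in I}w_k^2,&\text{easy regime},\\[2pt] r_*^{-2}\big(\sum_{k\in I}w_k^p\,\mathbb E\|v_k\|^p\big)^{2/p},&\text{shock regime}.\end{cases}$$
We have $r_*^2\asymp T^{1/\beta}/N$ in the easy regime and $r_*^2\asymp\delta^2T/N$ in the shock regime. By (11), $B_N$ is bounded.

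**Proposition D.1.** *For a regular sequence with $B_N\to B_\infty$,*
$$r_*^{-2}\|e_N^I\|_q^2\to\big(\mathbb E(c_Sx^{-s}+B_\infty Z)^{q/2}\big)^{2/q}.$$

*Proof.* All sums over steps in this proof run over $I$.

**Step 1: Linearization.** Both $\delta$ and $T/N$ are polynomially small. Thus, for orders $p'\in(q,p)$ close to $p$, Lemma B.2 applies with $\Lambda\le N^{-c}$, where $c>0$ does not depend on $p'$. By (11),
$$\Big(\sum_kw_k^{p'}\|v_k\|_2^{p'}\Big)^{1/p'}\lesssim N^{1/p'-1/p}\delta\sqrt{T/N},\qquad\Big(\sum_kw_k^{p'}\|b_k\|^{p'}\Big)^{1/p'}\lesssim N^{1/p'-1/p}\delta\frac{J(T)}T.$$
Also $J(T)/T\lesssim T^{-s/2}+T^{-1}\log T$.

In the easy regime,
$$\frac{\delta\big(\sqrt{T/N}+J(T)/T\big)}{r_*}\lesssim\sqrt{\frac T{N^\mu}}+\delta+\frac{N^{(1-\mu)/2}\log T}T.$$
In the shock regime,
$$\frac{\|v_N\|_2}{r_*}\lesssim\sqrt{\frac{N^\mu}T},\qquad\frac{\delta J(T)/T}{r_*}\lesssim\delta+\sqrt{\frac N{T^3}}\log T.$$
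All these bounds are polynomially small, so they absorb $N^{1/p'-1/p}$ when $p'$ is close to $p$. Lemma B.2 and (10) now show that, up to $o(r_*)$ in $L^q$, the vector $e_N^I$ equals $b_N+v_N$ in the easy regime and $b_N+(\mathcal Tv)_N$ in the shock regime.

Write this leading term as $r_*Y_N$. Here $Y$ is the martingale with $Y_0=b_N/r_*$ and increments
$$\Delta_k=A_k\epsilon_k\xi_k/r_*\quad\text{or}\quad\Delta_k=-A_k\zeta_k(v_k)/r_*,$$
respectively. We have $\|Y_0\|^2\to c_Sx^{-s}$ and
$$\|Y_N\|^2=\|Y_0\|^2+2\sum_k\langle Y_k,\Delta_k\rangle+\sum_k\|\Delta_k\|^2.$$
Put $a_k=\|A_k\|_{\rm op}$. Lemma B.1 gives $a_k\lesssim w_k(1+T-t_k)^{-1/(2\beta)}$, so regularity implies
$$\sum_ka_k^2=o(T^{1/\beta}/N). \tag{18}$$

**Step 2: The easy regime.** Here $Y$ is bounded in $L^2$. The cross terms are martingale differences, with total variance $\lesssim\sum_ka_k^2/r_*^2\to0$. Next, $\|\Delta_k\|^2$ is a weight $w_k^2/r_*^2=O(1/N)$ times a variable of mean $\sigma^2$. These variables are independent and uniformly integrable. The weak law of large numbers gives $\sum_k\|\Delta_k\|^2\to B_\infty$ in probability. Since $q<2$, the $q$-th moments converge.

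**Step 3: Orthogonality in the shock regime.** Fix $q'\in(q,p)$. If $\mathbb E[X_k^2\mid\rho_k]\le(1+\rho_k^2)^2d_k^2$ with deterministic $d_k$, then
$$\Big\|\Big(\sum_kX_k^2\Big)^{1/2}\Big\|_{q'}\lesssim N^{1/p-1/2}\Big(\sum_kd_k^2\Big)^{1/2}. \tag{19}$$
To see this, split each term according to whether $\rho_k^2\le N^{1/p}$. The lower part has second moment $\lesssim N^{2/p-1}\sum_kd_k^2$. The upper part has $q'$-th moment $\lesssim N^{q'/p-1}\sum_kd_k^{q'}$. Hölder's inequality gives (19).

We apply (19) three times.

First take $X_k=\|\Delta_k\|$, for which $d_k\lesssim w_k\sqrt{T/N}/r_*\lesssim N^{-1/p}$. By (8), $Y_N$ is bounded in $L^{q'}$. By Doob's inequality, $\max_k\|Y_k\|$ is tight.

Next take $X_k=\langle Y_k,\Delta_k\rangle\mathbf 1\{\|Y_k\|\le R\}$, for which $d_k\lesssim Ra_k\sqrt{T/N}/r_*$. By (8), (18) and tightness, the sum of the cross terms tends to zero in probability.

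Finally, let $U_k=w_k\rho_k|\langle v_k,\xi_k\rangle|/r_*$ and $X_k=\|\Delta_k\|-U_k$. For Gaussian $g$,
$$\big\|\,\|A_kg\|-w_k\big\|_4\le\big\|\,\|A_kg\|^2-w_k^2\big\|_4/w_k\lesssim a_k.$$
Together with $\|A_kv_k\|\le a_k\|v_k\|$, this allows $d_k\lesssim a_k\sqrt{T/N}/r_*$. Hence
$$\Big(\sum_k\|\Delta_k\|^2\Big)^{1/2}-\Big(\sum_kU_k^2\Big)^{1/2}\to0\quad\text{in probability}.$$

**Step 4: The stable limit.** Given $\mathcal F_k$, the variable $U_k$ has the law of $\chi_k\rho^2|g_1|$, where $\chi_k=w_k\|v_k\|/r_*$. Since $\sum_k\mathbb E\chi_k^2\lesssim N^{1-2/p}$, we have $\max_k\chi_k\to0$ in probability. We claim that $\sum_k\chi_k^p\to B_\infty^{p/2}$ in probability. Its mean is $B_N^{p/2}$, so only concentration is needed.

Write $\chi_k^p=c_k\|\bar v_k\|^p$, where $\bar v_k=v_k/\sqrt{T/N}$ is bounded in $L^2$. By (11),
$$c_k\asymp N^{-1}\big(Nw_kT^{-1/(2\beta)}\big)^p\lesssim\min\{N^{-1},\ \eta_kT^{-1/(2\beta)}\}.$$
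Let $\bar v_k^R$ retain only the summands $i$ with $t_k-t_i\le R$. Then $\|\bar v_k-\bar v_k^R\|_2^2\lesssim\int_{R-1}^\infty\omega^2$. Because $p<2$, replacing $\|\bar v_k\|^p$ by $\min\{\|\bar v_k^R\|^p,R\}$ causes an $L^1$ error that vanishes uniformly as $R\to\infty$.

These bounded variables are independent whenever $|t_k-t_l|>R$. The total weight $\sum c_l$ in a window of length $2R$ is $O((R+1)T^{-1/(2\beta)})$. So the variance of the truncated sum tends to zero, which proves the claim.

Dominated convergence gives $\mathbb P(\rho^4g_1^2>t)\sim c_\rho\mathbb E|g_1|^p\,t^{-p/2}$. Integration by parts then yields
$$\Phi(z):=-\log\mathbb Ee^{-z\rho^4g_1^2}\sim c_pz^{p/2}\qquad(z\downarrow0).$$
Fix $u>0$. The predictable sums $S_n=\sum_{k<n}\Phi(u\chi_k^2)$ satisfy $S_N\to S:=c_p(uB_\infty)^{p/2}$ in probability. Stop the martingale $\exp(S_n-u\sum_{k<n}U_k^2)$ just before $S_n$ exceeds $S+1$. The stopped martingale is bounded and has mean one, and stopping occurs with vanishing probability. Therefore $\mathbb E\exp(-u\sum_kU_k^2)\to e^{-S}$.

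Thus $\|Y_N\|^2$ converges in law to $c_Sx^{-s}+B_\infty Z$. The $L^{q'}$ bound gives convergence of the $q$-th moments. ∎

To evaluate $B_N$ in the shock regime, put $\pi^j_{k,i}=2\lambda_j\prod_{i<l<k}(1-\eta_l\lambda_j)^2$ for $i<k$, and zero otherwise. Telescoping with $1-(1-\eta\lambda)^2=2\eta\lambda(1-\eta\lambda/2)$ gives, uniformly in all indices,
$$\begin{aligned}&\sum_{i\in I}\eta_i\pi^j_{k,i}\le1+o(1),&&\sum_{k\in I}\eta_k\pi^j_{k,i}\le1+o(1),\\&\sum_{i<N}\eta_i\pi^j_{k,i}\ge1-e^{-2\lambda_jt_k},&&\sum_{k<N}\eta_k\pi^j_{k,i}\le2.\end{aligned} \tag{20}$$
The coordinates of $v_k$ are uncorrelated, with variances
$$C_{k,j}=\frac{\sigma^2\lambda_j}2\sum_{i\in I}\pi^j_{k,i}\eta_i^2\lesssim\lambda_j\frac TN.$$

**Lemma D.2 (Gaussian noise floor).** *For a regular sequence, uniformly in $k$,*
$$\mathbb E\|v_k\|^p=\mathbb E\Big(\sum_jC_{k,j}g_j^2\Big)^{p/2}+o\big((T/N)^{p/2}\big).$$

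*Proof.* Since $\sum_j\lambda_j<\infty$, it suffices to treat finitely many coordinates of $\bar v_k$. These form a weighted sum of i.i.d. square-integrable vectors. The weights are $O(\sqrt{T/N})$ and have bounded sum of squares, so Lindeberg's condition holds. Along any sequence $k=k(N)$, pass to a subsequence on which the covariance converges, and apply the central limit theorem. Moments of order $p<2$ converge by uniform integrability. ∎

### D.2 Proof of Theorem 4.1

Define the probability density
$$\psi_\gamma(t)=\frac{(1-t/T)^{-\gamma/(\gamma+1)}}{(\gamma+1)T},\qquad 0\le t<T.$$
The exponent $\gamma/(\gamma+1)$ equals $h$ in the easy regime and $2h/3$ in the shock regime.

**Step 1: Upper bound.** Take $T=x_*T_*$ and the LRS generated by $(1-\varsigma)\psi_\gamma+\varsigma\psi_0$, with $\varsigma\in(0,1)$ fixed. This density gives mass $o(1)$ to $[T-\sqrt T,T]$. By Lemma B.3, the sequence is regular with $I$ containing all steps. Since $\psi_\gamma$ increases,
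$$\eta_k\le\tilde\eta(t_k),\qquad\text{where }\tilde\eta=\frac1{(1-\varsigma)N\psi_\gamma}.$$

In the easy regime, $\tilde\eta(t)^2(T-t)^{-2h}$ is the constant $(1-\varsigma)^{-2}(\gamma+1)^2T^{1/\beta}/N^2$. Lemma B.1 gives $\limsup B_N\le(1-\varsigma)^{-2}B(x_*)$. The last $o(N)$ steps are negligible by (11).

In the shock regime, fix $j$. The weights $\eta_i\pi^j_{k,i}$ have mass $o(1)$ on $\{t_k-t_i>\sqrt T\}$, and $\tilde\eta$ varies by $o(T/N)$ over intervals of length $\sqrt T$. By (20),
$$C_{k,j}\le\tfrac12\sigma^2\lambda_j\tilde\eta(t_k)+o(T/N).$$
Lemma D.2 and the bound $C_{k,j}\lesssim\lambda_jT/N$ give
$$\mathbb E\|v_k\|^p\le\big(\sigma^2\tilde\eta(t_k)/2\big)^{p/2}\,\mathbb EQ^{p/2}+o\big((T/N)^{p/2}\big).$$
Now $\tilde\eta(t)^3(T-t)^{-2h}$ is the constant $(1-\varsigma)^{-3}(\gamma+1)^3T^{1+1/\beta}/N^3$. Hence $\limsup B_N\le(1-\varsigma)^{-3}B(x_*)$.

In both regimes, apply Proposition D.1 along subsequences and let $\varsigma\downarrow0$. This gives $\limsup r_*^{-2}\min_\eta R_q\le V(x_*)$.

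**Step 2: Reduction to regular sequences.** Take any sequence of schedules with $R_q\lesssim r_*^2$. By (17), $T\asymp T_*$. Pass to a subsequence with $T/T_*\to x$.

For a large fixed $L$, let $G=\{k:\eta_k>LT/N\}$ and $\iota=\sum_{k\in G}\eta_k/T$. Then $|G|\le N/L$. In the easy regime, (13) gives $m_N^2\gtrsim L\iota r_*^2$. In the shock regime, (14) with $M=N/L$ and (15) give
$$m_N\gtrsim L^{\mu/2}(\iota-2/T)_+^{3/2}\,r_*.$$
These constants do not depend on $L$. Write $o_L(1)$ for a quantity whose limit superior in absolute value, as $N\to\infty$, tends to zero as $L\to\infty$. We have shown that $\iota=o_L(1)$.

Set $I=\{k\notin G:\ T/L\le t_k\le T-T/L\}$. For each $L$, the sequence $(\eta,I)$ is regular, and $\sum_{k\notin I}\eta_k=o_L(1)\,T$. Recall that $R_q\ge\|e_N^I\|_q^2$.

**Step 3: A sharp lower bound on $B_N$.** Let $z_k=\int_{t_k}^{t_{k+1}}\psi_\gamma$, so that $\sum_kz_k=1$. We construct $\hat z_k\ge0$, $\varpi>1$ and $c>0$ such that
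$$\sum_k|\hat z_k-z_k|=o_L(1),\qquad B_N\ge(1-o(1))B(x)\Theta^c-o(1),\qquad\Theta:=\frac1N\sum_{k<N}(N\hat z_k)^\varpi. \tag{21}$$
We use the following consequence of the integrability of $(1-u)^{-\gamma/(\gamma+1)}$: if $0\le f\le1$ and $\int_0^Tf=o_L(1)\,T$, then $\int_0^Tf\psi_\gamma=o_L(1)$.

In the easy regime, Lemma B.1 gives $w_k^2\sim c_K(\gamma+1)^2T^{1/\beta}z_k^2$ uniformly on $I$. So (21) holds with $\hat z_k=z_k\mathbf 1\{k\in I\}$, $\varpi=2$ and $c=1$.

In the shock regime, we have instead
$$\eta_kw_k^2\sim c_K(\gamma+1)^3T^{1+1/\beta}z_k^3\qquad\text{uniformly on }I.$$
For fixed $g$ and $k\in I$, define
$$\pi_{k,i}=\sum_j\frac{\lambda_jg_j^2}Q\pi^j_{k,i},\qquad\vartheta_k=\sum_{i\in I}\pi_{k,i}\eta_i,\qquad n_k=\eta_k\sum_{i\in I}\pi_{k,i}.$$
By (20), $\vartheta_k\le1+o(1)$ and $\sum_In_k\le(1+o(1))N$. Cauchy–Schwarz gives, with $0/0=0$,
$$\sum_jC_{k,j}g_j^2=\frac{\sigma^2Q}2\sum_{i\in I}\pi_{k,i}\eta_i^2\ge\frac{\sigma^2Q}2\cdot\frac{\eta_k\vartheta_k^2}{n_k}.$$
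Let $1/\varpi=2/(3p)+1/3$. Hölder's inequality gives
$$\sum_{k\in I}\Big(\frac{z_k^3\vartheta_k^2}{n_k}\Big)^{p/2}\ge\Big(\sum_{k\in I}n_k\Big)^{-p/2}\Big(\sum_{k\in I}\big(z_k\vartheta_k^{2/3}\big)^\varpi\Big)^{3p/(2\varpi)}.$$

Let $\tilde{\mathbb E}$ denote expectation over $g$ with density $Q^{p/2}/\mathbb EQ^{p/2}$. Put $\hat z_k=z_k\tilde{\mathbb E}\vartheta_k^{2/3}$ on $I$, and zero elsewhere. Combine the last two displays with Lemma D.2, and apply Jensen's inequality to the convex function $\|\cdot\|_{\ell^\varpi}^{3p/2}$. Since $T_*^{1+\nu}=N^{1+\mu}$, we obtain
$$B_N\ge(1-o(1))\,B(x)\,N^\mu\|\hat z\|_{\ell^\varpi}^3-o(1).$$
Because $\mu=3(1-1/\varpi)$, this is the second claim of (21) with $c=3/\varpi$.

For the first claim, the second line of (20) gives, for every $j$,
$$\sum_{k\in I}\eta_k\sum_{i\in I}\pi^j_{k,i}\eta_i\ge\big(1-e^{-2\lambda_jT/L}\big)\sum_{k\in I}\eta_k-2\sum_{i\notin I}\eta_i.$$
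Average over $j$ with the fixed probability weights $\tilde{\mathbb E}[\lambda_jg_j^2/Q]$. Dominated convergence yields $\sum_I\eta_k\tilde{\mathbb E}\vartheta_k\ge(1-o_L(1))T$. Since $\vartheta_k\le1+o(1)$ and $\vartheta_k^{2/3}\ge\min\{\vartheta_k,1\}$, the integrability observation proves the first claim.

**Step 4: Optimality and uniqueness of the profile.** Jensen's inequality gives $\Theta\ge(\sum_k\hat z_k)^\varpi=1-o_L(1)$. Apply Proposition D.1 along subsequences and then let $L\to\infty$:
$$\liminf r_*^{-2}R_q\ge V(x)\ge V(x_*).$$
With Step 1, this proves the asymptotic formula for the minimum.

Now suppose the sequence is asymptotically optimal. Then $x=x_*$. The limit in Proposition D.1 is strictly increasing in $B_\infty$, so (21) forces $\Theta\le1+o_L(1)$. Hence the average over $k$ of
$$(N\hat z_k)^\varpi-1-\varpi(N\hat z_k-1)$$
is $o_L(1)$. This expression is nonnegative. Outside any fixed neighborhood of $N\hat z_k=1$, it is at least a positive constant times $|N\hat z_k-1|$. Therefore $\sum_k|\hat z_k-1/N|=o_L(1)$. Since $z$ does not depend on $L$, (21) implies
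$$\sum_k|z_k-1/N|\to0.$$

The quantile function of $\psi_\gamma$ is $u\mapsto T(1-(1-u)^{\gamma+1})$. The mean value theorem thus gives
$$\eta_k=(\gamma+1)T(1-u_k)^\gamma z_k,\qquad\text{with }\max_k|u_k-k/N|\to0.$$
This proves (7) along the subsequence. Every subsequence has such a further subsequence, so (7) holds for the whole sequence. ∎

### D.3 Proof of Theorem 4.2

Put $d(p)=(s+2/p)/(2h)$, so that
$$d(p)-1=-\frac{\mu-\nu}{2-1/\beta}<0.$$
Choose $p'\in(q,p)$ close to $p$, with $d(p')<1$. Then $hp'>1$. For a small enough cap, Lemma B.2 therefore applies with order $p'$, uniformly in $N$.

Let $D=\sum_k(1-\eta_k/\bar\eta)$, and let $\bar b$ be the value of $\|b_N\|$ for the constant schedule $\bar\eta$. Lemma B.1 gives $\bar b^2\sim c_S(\bar\eta N)^{-s}$ and
$$-\partial_{\eta_k}\|b_N\|^2\asymp\langle b_N,Hb_N\rangle\asymp(1+T)^{-s-1}.$$
Integrating along the segment to the constant schedule,
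$$\|b_N\|^2/\bar b^2-1\gtrsim D/N, \tag{22}$$
with a matching upper bound when $D\le N/2$.

**Step 1: Upper bound on $D$.** Let $D_0=\lceil N^{d(p')}\rceil$ and consider
$$\eta_k=\bar\eta\min\Big\{1,\Big(\frac{N-k}{D_0}\Big)^{2\beta-1}\Big\}.$$
For $N-k\le D_0$ we have $T-t_k\gtrsim D_0((N-k)/D_0)^{2\beta}$. For earlier steps, $T-t_k\gtrsim N-k$. Thus $w_k\lesssim\max\{D_0,N-k\}^{-h}$. Since $\|\hat e_k\|_2\lesssim1$, Lemmas B.1 and B.2 give
$$\|e_N-b_N\|_{p'}^{p'}\lesssim\sum_kw_k^{p'}\lesssim D_0^{1-hp'}.$$
In a Hilbert space,
$$\|a+u\|^{p'}\le\|a\|^{p'}+p'\|a\|^{p'-2}\langle a,u\rangle+C\|u\|^{p'}.$$
Apply this with $a=b_N$ and the centered vector $u=e_N-b_N$. It follows that
$$\frac{\min_\eta R_q}{\bar b^2}-1\lesssim\frac{D_0}N+N^{sp'/2}D_0^{1-hp'}\asymp N^{d(p')-1}. \tag{23}$$
Every LRS has $R_q\ge\|b_N\|^2$. So (22) and (23) prove the risk asymptotics, and show that every minimizer has $D\lesssim N^{d(p')}$.

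**Step 2: Lower bound on $D$.** Fix a minimizer, and let $Y_k=\mathbb E[e_N\mid\mathcal F_k]$, with increments $\Delta_k$. Then
$$\mathbb E\|e_N\|^q-\|b_N\|^q=\sum_k\mathbb E\Big[\|Y_k+\Delta_k\|^q-\|Y_k\|^q-q\|Y_k\|^{q-2}\langle Y_k,\Delta_k\rangle\Big].$$
Each bracket is nonnegative by convexity. It is at least $\|\Delta_k\|^q/2$ when $\|\Delta_k\|\ge C\|Y_k\|$, for a large constant $C$.

At most $2D$ steps are below $\bar\eta/2$. Among the last $\lceil8(D+1)\rceil$ indices, at least $D+1$ therefore have $\eta_{k-1},\eta_k\ge\bar\eta/2$. Fix such a $k$. It has $w_k\gtrsim(D+1)^{-h}$.

Given all variables except $\epsilon_{k-1}$, the first coordinate of $e_k$ is Gaussian with standard deviation $\sigma\lambda_1\eta_{k-1}|\xi_{k-1,1}|$. Hence $\mathbb P(\|e_k\|\ge c)\ge2c$ for some $c>0$. Since $\|Y_k\|_q\lesssim\bar b$, Markov's inequality gives $\mathbb P(\|Y_k\|>R\bar b)\le c$ for a large constant $R$. So with probability at least $c$, both $\|e_k\|\ge c$ and $\|Y_k\|\le R\bar b$. On this event, (12) and the tail of $\rho$ give
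$$\mathbb P\big(\|\Delta_k\|\ge CR\bar b\ \big|\ \mathcal F_k\big)\gtrsim\min\{1,(w_k/\bar b)^p\}.$$
Summing over these $k$ and using (23),
$$N^{d(p')-1}\gtrsim(D+1)\min\big\{1,\ (D+1)^{-hp}N^{sp/2}\big\}.$$
The left side tends to zero, so the minimum equals its second entry. Since $1+sp/2=hp\,d(p)$, we conclude that
$$D+1\gtrsim N^{\frac{hp\,d(p)-d(p')}{hp-1}}.$$
This exponent and $d(p')$ both tend to $d(p)>0$ as $p'\uparrow p$. Choosing $p'$ so that both are positive and within $\varsigma$ of $d(p)$ completes the proof. ∎
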